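\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal{C}}

\title{Top trading cycles with identical houses:\\ structure and uniqueness under bounded invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Shapley--Scarf housing markets in which several agents may own houses of the same type. In such markets, \textsl{individual rationality}, \textsl{Pareto efficiency}, and \textsl{group strategy-proofness} do not single out the top trading cycles (TTC) rules with fixed tie-breaking (Klaus, 2026). We determine all rules that satisfy these three properties and \textsl{bounded invariance}: how an agent ranks the types below a given type has no bearing on who receives that type. For any numbers of types and copies, these are exactly the top trading rules, which repeatedly clear a group of agents who obtain their best remaining types from each other. Moreover, if the owners of each type are assigned to their roles uniformly at random, then all these rules yield, at each preference profile, the same lottery as TTC with random priorities. In particular, they select only TTC outcomes. With two types, \textsl{bounded invariance} is vacuous. A rule for seven agents and three types shows that, in general, it can be dropped neither from the characterization nor from the equivalence.
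\end{abstract}

\section{Introduction}

For housing markets \citep{SS} with strict preferences, \citet{Ma} proves that \textsl{individual rationality}, \textsl{Pareto efficiency}, and \textsl{strategy-proofness} leave a single rule, top trading cycles (TTC). \citet{Ekici} shows that \textsl{pair-efficiency} suffices in this result. For weak preferences, \citet{Ehlers} characterizes the TTC rules with fixed tie-breaking. Dorm rooms and school seats lead to an intermediate model, in which houses come in types and each agent ranks the types strictly. In this model, \citet{ST} prove that TTC rules with fixed tie-breaking are \textsl{Pareto efficient} and \textsl{group strategy-proof}, and they leave their characterization open.

\citet{Klaus} shows that the theorems of Ma and Ehlers both fail in this model. Already with five agents and two types, she finds $864$ rules that satisfy \textsl{individual rationality}, \textsl{Pareto efficiency}, and \textsl{group strategy-proofness}, of which only $336$ arise from fixed tie-breaking. This raises two questions. What do the rules with these properties look like? And do they offer a designer anything that TTC does not?

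We answer both questions, for each finite population and any numbers of types and copies, under one further property. \textsl{Bounded invariance}, which \citet{BH} introduced for random assignment, requires that the recipients of a type do not depend on how an agent ranks the types below it. Each TTC rule with fixed tie-breaking has this property, and so does each rule for two types.

Our first result is a characterization (Theorem~\ref{thm:char}). A rule satisfies \textsl{individual rationality}, \textsl{pair-efficiency}, \textsl{group strategy-proofness}, and \textsl{bounded invariance} if and only if it is a \emph{top trading rule}. Under such a rule, agents point to their best remaining types, a group that can be served from its own endowments is cleared, and the process is repeated. The groups that may be cleared are listed in advance, and two conditions on the list ensure that the process does not stall and that its order is irrelevant.

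Our second result restores uniqueness (Theorem~\ref{thm:equiv}). Take any rule with these four properties, and assign the owners of each type to its roles uniformly at random. At each preference profile, the resulting lottery over allocations is that of TTC with uniformly random priorities among the owners of each type. Thus, the rule selects only TTC outcomes. If owners of the same type are ex ante symmetric, then the distribution of the volume of trade, of the ranks that agents obtain, and of any other anonymous statistic is the same for all such rules. Identical houses give the designer much freedom to decide whom to favor among owners of the same type, but, in this precise sense, no other freedom.

Our third result shows that \textsl{bounded invariance} is needed (Theorem~\ref{thm:cex}). For seven agents and three types, we construct a rule that is \textsl{individually rational}, \textsl{Pareto efficient}, and \textsl{group strategy-proof}, but is not a top trading rule and induces a different lottery. Under this rule, an agent who cannot obtain a certain type decides who does. He resembles the brokers of \citet{PU}, whom \textsl{individual rationality} excludes when all houses are distinct.

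Theorem~\ref{thm:char} follows \citet{Papai} and \citet{PU} in representing a rule as a sequence of trades. Their objects are distinct, and their trades are generated by control rights over single objects. With copies, a group may be able to secure a trade although no part of it can, and we therefore work with the trades directly. Theorem~\ref{thm:equiv} is related to the equivalence between random serial dictatorship and the core from random endowments \citep{Knuth,AS} and to its extensions by \citet{PS}, \citet{Carroll}, and \citet{Bade}. The closest result is due to \citet{Basteck}, who allows for copies: if the roles of \emph{all} agents are permuted, then each \textsl{Pareto efficient} and \textsl{group strategy-proof} rule yields random serial dictatorship. Permuting all roles erases the property rights that define a housing market. We permute only owners of the same type, and Theorem~\ref{thm:cex} shows that the counterpart of the theorems of Bade and Basteck is then false without an additional property.

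Section~\ref{sec:model} contains the model. We prove the characterization in Section~\ref{sec:char} and the equivalence in Section~\ref{sec:equiv}. Section~\ref{sec:robust} presents the seven-agent rule and concludes; the verification of its incentive properties is in the appendix.

\section{Model}\label{sec:model}

Let $N$ be a finite set of agents and $T$ a finite set of house types. Agent $i$ owns one house, of type $e(i)$. Each type $t$ has $n_t\geq1$ owners. Agent $i$'s preferences are a linear order $R_i$ over $T$, with asymmetric part $P_i$; all linear orders are admissible. Let $U(R_i,t)=\{u\in T:u\,P_i\,t\}$.

An \emph{allocation} is a function $\mu:N\to T$ that assigns each type $t$ to $n_t$ agents. A \emph{rule} $f$ selects an allocation $f(R)$ at each profile $R=(R_i)_{i\in N}$. We do not record which copy of a type an agent receives. Hence, our rules are the welfare rules of \citet{Klaus}, and our results apply to assignments of individual houses up to welfare equivalence.

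\subsection*{Properties}

\begin{definition}[Individual rationality and efficiency]
A rule $f$ is \emph{individually rational} if $f_i(R)\,R_i\,e(i)$ for all $R$ and $i$. It is \emph{Pareto efficient} if at no $R$ there is an allocation that all agents find at least as good as $f(R)$ and some agent finds better. It is \emph{pair-efficient} if at no $R$ there are agents $i,j$ with $f_j(R)\,P_i\,f_i(R)$ and $f_i(R)\,P_j\,f_j(R)$.
\end{definition}

\begin{definition}[Group strategy-proofness]
A rule $f$ is \emph{group strategy-proof} if there are no $R$, $S\subseteq N$, and $R'_S$ such that $f_i(R'_S,R_{-S})\,R_i\,f_i(R)$ for each $i\in S$, with a strict preference for some $i\in S$. It is \emph{strategy-proof} if this holds whenever $|S|=1$.
\end{definition}

We say that $R_i$ and $R'_i$ \emph{agree down to} $t$ if they rank the same types above $t$, in the same order.

\begin{definition}[Bounded invariance]
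A rule $f$ is \emph{boundedly invariant} if, whenever $R_i$ and $R'_i$ agree down to $t$, the same agents receive type $t$ at $f(R)$ and at $f(R'_i,R_{-i})$.
\end{definition}

With two types, preferences that agree down to some type are equal, so every rule is \textsl{boundedly invariant}.

A profile $R'$ is a \emph{monotonic transformation} of $R$ at $\mu$ if $U(R'_i,\mu(i))\subseteq U(R_i,\mu(i))$ for each $i$. A rule $f$ is \emph{monotonic} if $f(R')=f(R)$ whenever $R'$ is a monotonic transformation of $R$ at $f(R)$. The next lemma is well known \citep[see][]{Takamiya,Basteck}.

\begin{lemma}[Monotonicity]\label{lem:mon}
A rule is \textsl{group strategy-proof} if and only if it is \textsl{monotonic}. Under such a rule, if an agent changes his report and receives the same type, then the allocation is unchanged.
\end{lemma}

\begin{proof}
Let $f$ be \textsl{group strategy-proof}. If a change in $i$'s report altered $j$'s allotment but not his own, then $\{i,j\}$ could manipulate at one of the two profiles. Next, let $R'$ be a monotonic transformation of $R$ at $f(R)$ in which only $R_i$ changes. If $f_i(R')\neq f_i(R)$, then \textsl{strategy-proofness} at $R'$ gives $f_i(R')\,P'_i\,f_i(R)$. Hence, $f_i(R')\,P_i\,f_i(R)$, contradicting \textsl{strategy-proofness} at $R$. Thus, $f(R')=f(R)$, and changing one report at a time proves \textsl{monotonicity}.

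Conversely, let $f$ be \textsl{monotonic}, let $R'=(R'_S,R_{-S})$, and suppose that $f_i(R')\,R_i\,f_i(R)$ for each $i\in S$. Let each $i\in S$ rank $f_i(R')$ first and, if it differs, $f_i(R)$ second. The resulting profile is a monotonic transformation of $R$ at $f(R)$ and of $R'$ at $f(R')$. Hence, $f(R)=f(R')$.
\end{proof}

Agent $i$'s \emph{option set} $O_i(R)$ consists of the types $f_i(R'_i,R_{-i})$ that he can obtain by some report $R'_i$. It does not depend on $R_i$. Under a \textsl{strategy-proof} rule, he receives the best type in this set.

\subsection*{TTC rules with fixed tie-breaking}

A \emph{tie-breaking structure} $\succ$ specifies a linear order $\succ_i$ over $N$ for each agent $i$. The rule $\varphi^\succ$ lets each remaining agent $i$ point to the $\succ_i$-first remaining owner of his best remaining type. The agents in a cycle receive the types they point to and are removed, and the step is repeated. As usual, the outcome does not depend on the order in which cycles are removed.

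If all agents use the same order over the owners of each type, we speak of \emph{TTC with priorities}. Drawing these orders independently and uniformly gives \emph{TTC with random priorities}. We denote its lottery over allocations at $R$ by $\lambda(R)$.

Each $\varphi^\succ$ is \textsl{individually rational}, \textsl{Pareto efficient}, and \textsl{group strategy-proof} \citep[Theorems~1 and~2 of][]{ST}; see also \citet[Lemma~1]{Klaus}. It is also \textsl{boundedly invariant}: if $R_i$ and $R'_i$ agree down to $t$, then the two runs of the algorithm coincide as long as a house of type $t$ remains.

\section{A characterization of top trading rules}\label{sec:char}

A \emph{partial allocation} is a function $\sigma:S\to T$ with $S\subseteq N$, which we identify with the set of pairs $(i,\sigma(i))$. It is a \emph{trade} if, for each type $t$, as many members of $S$ receive $t$ as own $t$. The empty function and all allocations are trades. After a trade $\sigma$, the remaining agents are $N^\sigma=N\setminus S$ and the remaining types are $T^\sigma=e(N^\sigma)$. The houses that are left correspond, type by type, to the endowments of $N^\sigma$, so these agents again form a housing market, the \emph{residual market}.

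\begin{definition}[Clearing structure]
A \emph{clearing structure} is a set $\C$ of trades that contains the empty trade and satisfies the following conditions.
\begin{enumerate}[label=(\roman*),nosep]
\item \emph{Compatibility.} If $\sigma,\rho\in\C$ agree on their common agents, then $\sigma\cup\rho\in\C$.
\item \emph{Progress.} For each $\sigma\in\C$ with $N^\sigma\neq\emptyset$ and each function $x:N^\sigma\to T^\sigma$, there is $\rho\in\C$ with $\sigma\subsetneq\rho\subseteq\sigma\cup x$.
\end{enumerate}
\end{definition}

The \emph{top trading rule} $\varphi^\C$ starts from the empty trade. If the current trade is $\sigma$, each $i\in N^\sigma$ points to his best type $x(i)$ in $T^\sigma$, and $\sigma$ is replaced by any $\rho\in\C$ with $\sigma\subsetneq\rho\subseteq\sigma\cup x$. By \emph{progress}, the algorithm ends with an allocation.

If each type has one owner, the set of all trades is a clearing structure, and its rule is TTC. With identical houses, this set generally violates \emph{compatibility}, because two owners of one type cannot both swap with the same owner of another type. A clearing structure settles such conflicts in advance.

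\begin{lemma}[Order independence]\label{lem:order}
The outcome $\varphi^\C(R)$ does not depend on the choices of $\rho$.
\end{lemma}

\begin{proof}
We show by induction on $|N^\sigma|$ that all runs from $\sigma\in\C$ end at the same allocation. Let $\rho$ and $\rho'$ be possible successors of $\sigma$. Both are contained in $\sigma\cup x$, so $\rho\cup\rho'\in\C$. Since $\rho$ and $\rho\cup\rho'$ are trades, the agents added to $\rho$ receive types in $T^\rho$. These types are their best in $T^\sigma$, and hence in $T^\rho$. Thus, $\rho\cup\rho'$ equals $\rho$ or is a possible successor of $\rho$, and the same holds for $\rho'$. By the induction hypothesis, all runs from $\rho$, $\rho'$, and $\rho\cup\rho'$ end at the same allocation.
\end{proof}

\begin{theorem}[Characterization]\label{thm:char}
A rule satisfies \textsl{individual rationality}, \textsl{pair-efficiency}, \textsl{group strategy-proofness}, and \textsl{bounded invariance} if and only if it is a top trading rule. Each such rule is \textsl{Pareto efficient}.
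\end{theorem}

Call a partial allocation $\sigma:S\to T$ \emph{sure} for $f$ if $\sigma\subseteq f(R)$ whenever each $i\in S$ ranks $\sigma(i)$ first. The main step is to show that, at each profile, some group is sure of its first choices.

\begin{proposition}[A first group]\label{prop:first}
Let $f$ be \textsl{pair-efficient}, \textsl{group strategy-proof}, and \textsl{boundedly invariant}. For each profile $R$, there is a non-empty sure partial allocation that gives each of its agents his first choice at $R$.
\end{proposition}

\begin{proof}
Let $\mu=f(R)$. Among the profiles $R^*$ with $f(R^*)=\mu$ and $U(R^*_i,\mu(i))\supseteq U(R_i,\mu(i))$ for each $i$, choose one that maximizes $\sum_i|U(R^*_i,\mu(i))|$. Let
\[
U_i=U(R^*_i,\mu(i))\quad\text{and}\quad D_t=\{i\in N:t\in U_i\}.
\]
Call a profile $R^\circ$ \emph{extremal} if $U(R^\circ_i,\mu(i))=U_i$ for each $i$. By \textsl{monotonicity}, $f$ selects $\mu$ at each extremal profile.\smallskip

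\noindent\emph{Step 1: If $R^\circ$ is extremal and $k\notin D_t$, then $t\in O_k(R^\circ)$.}
Otherwise, $t\neq\mu(k)$, and moving $t$ to the top of $R^\circ_k$ does not change $k$'s allotment. By Lemma~\ref{lem:mon}, it does not change the allocation either. This contradicts the choice of $R^*$.\smallskip

\noindent\emph{Step 2: If $R'$ agrees with an extremal profile outside $D_t$, then $f_k(R')=\mu(k)$ for each $k\notin D_t$.}
By reordering the sets $U_i$, we can choose this extremal profile $R^\circ$ such that all members of $D_t$ rank $t$ first. Suppose first that they also rank $t$ first at $R'$. Applying \textsl{bounded invariance} to one member at a time gives
\begin{equation}\label{eq:holders}
\text{for any reports outside $D_t$, the same agents receive $t$ under $R^\circ_{D_t}$ and under $R'_{D_t}$.}
\end{equation}
In particular, no member of $D_t$ receives $t$ at $R'$. Let $k\notin D_t$. By Step~1 and \eqref{eq:holders}, $t$ belongs to both $O_k(R^\circ)$ and $O_k(R')$. Suppose that $f_k(R')\neq\mu(k)$, and let $y$ be the better of these two types according to $R^\circ_k=R'_k$. Then $y$ belongs to exactly one of the two option sets, so $y\neq t$. If $k$ ranks $y$ first and $t$ second, he receives $y$ in one case and $t$ in the other. This contradicts \eqref{eq:holders}.

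For general $R'$, let $R''$ be obtained by moving $t$ to the top for each member of $D_t$. The previous paragraph applies to $R''$. Since no member of $D_t$ receives $t$ at $R''$, the profile $R'$ is a monotonic transformation of $R''$ at $f(R'')$. Hence, $f(R')=f(R'')$.\smallskip

\noindent\emph{Step 3: The sets $D_t$ are nested.}
Suppose, by contradiction, that $k\in D_u\setminus D_t$ and $l\in D_t\setminus D_u$. Choose an extremal profile $R^\circ$ at which $k$ ranks $u$ first and $l$ ranks $t$ first. Let $\widehat R$ be obtained from $R^\circ$ by letting $k$ rank $u,t$ first and second, and $l$ rank $t,u$ first and second.

By Step~2, $k$ receives $\mu(k)\neq u$ at $(\widehat R_l,R^\circ_{-l})$, although he ranks $u$ first. Hence, $u\notin O_k(\widehat R)$. By Step~1, some report gives $k$ type $t$ against $R^\circ_{-k}$. Since $R^\circ_l$ and $\widehat R_l$ both rank $t$ first, \textsl{bounded invariance} implies that this report also gives him $t$ against $\widehat R_{-k}$. Thus, $f_k(\widehat R)=t$. Symmetrically, $f_l(\widehat R)=u$. Both agents would gain from swapping, which contradicts \textsl{pair-efficiency}.\smallskip

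\noindent\emph{Conclusion.}
Let $D_t$ be the largest of the nested sets and let $G=N\setminus D_t$. The set $G$ is non-empty, because it contains the recipients of $t$. For each $k\in G$, $U_k=\emptyset$, so $\mu(k)$ is $k$'s first choice at $R$. Each profile at which all $k\in G$ rank $\mu(k)$ first agrees outside $D_t$ with an extremal profile. By Step~2, the restriction of $\mu$ to $G$ is sure.
\end{proof}

Let $f$ satisfy the four properties of Theorem~\ref{thm:char}. Each sure partial allocation is then a trade: if all other agents rank their own types first, \textsl{individual rationality} gives them these types.

Given a sure trade $\sigma$ with $N^\sigma\neq\emptyset$, we define the \emph{residual rule} $f^\sigma$ on the residual market. Extend each ranking of $T^\sigma$ by placing the other types at the bottom in a fixed order, give each agent $i$ of $\sigma$ fixed preferences with $\sigma(i)$ first, and apply $f$. The rule $f^\sigma$ inherits all four properties from $f$. Let $R^\sigma$ denote the preferences of the agents in $N^\sigma$ restricted to $T^\sigma$. If $\sigma\subseteq f(R)$, then the extension of $R^\sigma$ is a monotonic transformation of $R$ at $f(R)$. Hence,
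\begin{equation}\label{eq:res}
\sigma\subseteq f(R)\quad\text{implies}\quad f(R)=\sigma\cup f^\sigma(R^\sigma).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Let $f$ satisfy the four properties, and let $\C$ be the set of its sure trades. \emph{Compatibility} follows from the definition of sureness. For \emph{progress}, let $\sigma\in\C$ and $x:N^\sigma\to T^\sigma$. By Proposition~\ref{prop:first}, $f^\sigma$ has a non-empty sure trade $\alpha\subseteq x$. By \eqref{eq:res}, $\sigma\cup\alpha$ is sure for $f$. Thus, $\C$ is a clearing structure.

Consider a run of $\varphi^\C$ at $R$ that moves from $\sigma$ to $\rho$, and suppose that $\sigma\subseteq f(R)$. At the extension of $R^\sigma$, each agent $i$ of $\rho$ ranks $\rho(i)$ first. Since $\rho$ is sure, \eqref{eq:res} gives $\rho\subseteq f(R)$. By induction along the run, $f(R)=\varphi^\C(R)$.

Conversely, let $\C$ be a clearing structure. An agent's own type remains as long as he does, so $\varphi^\C$ is \textsl{individually rational}. An allocation that makes nobody worse off must give the agents cleared at the first step the same types, then those cleared at the second step, and so on. Hence, $\varphi^\C$ is \textsl{Pareto efficient}, and thus \textsl{pair-efficient}. A run at $R$ is also a run at each monotonic transformation of $R$ at its outcome. By Lemmas~\ref{lem:mon} and~\ref{lem:order}, $\varphi^\C$ is \textsl{group strategy-proof}. Finally, if $R_i$ and $R'_i$ agree down to $t$, then $i$ points to the same type under both as long as $t$ remains. The same steps can therefore be taken at both profiles until all houses of type $t$ are assigned, which proves \textsl{bounded invariance}.
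\end{proof}

\begin{remark}[Two types]
With two types, Theorem~\ref{thm:char} describes all \textsl{individually rational}, \textsl{Pareto efficient}, and \textsl{group strategy-proof} rules. In particular, the five-agent counterexample of \citet{Klaus} is a top trading rule. At its exceptional profile, the trade among four of the agents is sure, although no exchange between two of them is. Thus, a step may have to clear several owners of one type together.
\end{remark}

\section{Uniqueness up to the roles of owners of the same type}\label{sec:equiv}

Let $\Pi$ be the set of permutations $\pi$ of $N$ with $e(\pi(i))=e(i)$ for each $i$. For $\pi\in\Pi$, let $f^\pi$ be the rule obtained when agent $\pi(i)$ takes the role of agent $i$:
\[
f^\pi_{\pi(i)}(R)=f_i(R\circ\pi),\quad\text{where }(R\circ\pi)_i=R_{\pi(i)}.
\]
Let $\lambda_f(R)$ be the distribution of $f^\pi(R)$ when $\pi$ is uniform on $\Pi$.

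\begin{theorem}[Equivalence]\label{thm:equiv}
If $f$ satisfies \textsl{individual rationality}, \textsl{pair-efficiency}, \textsl{group strategy-proofness}, and \textsl{bounded invariance}, then $\lambda_f(R)=\lambda(R)$ for each profile $R$.
\end{theorem}

The proof encodes the sure trades of $f$ in a polynomial. This polynomial is a multiple of a determinant that encodes the cycles of TTC, and multiples of that determinant contribute nothing to the lottery. The use of the determinant for inclusion--exclusion over cycles is classical \citep{CF}.

Let $P=(p_{st})_{s,t\in T}$ be a matrix of variables. For a matrix $m$ of non-negative integers, let $p^m=\prod_{s,t}p_{st}^{m_{st}}$. We call $p^m$ \emph{balanced} if, for each $s$, row $s$ and column $s$ of $m$ have the same sum. The \emph{$s$-degree} of a polynomial is its degree in the variables $(p_{st})_{t\in T}$. Expanding the determinant gives
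\begin{equation}\label{eq:det}
\Delta:=\det(I-P)=\sum_\gamma(-1)^{|\gamma|}p^\gamma.
\end{equation}
Here, $\gamma$ ranges over the collections of vertex-disjoint directed cycles on $T$, including loops and the empty collection, $|\gamma|$ is the number of cycles, and $p^\gamma$ is the product of $p_{st}$ over their arcs.

\begin{lemma}[Divisibility]\label{lem:div}
Let $F$ be a real polynomial whose monomials are balanced and that vanishes at each row-stochastic matrix. Then $F=Q\Delta$ for a polynomial $Q$ whose monomials are balanced.
\end{lemma}

\begin{proof}
For a positive vector $v$, replace each $p_{st}$ by $p_{st}v_t/v_s$. A polynomial is unchanged by all these substitutions if and only if its monomials are balanced. If $P$ is a positive matrix with spectral radius $1$, the substitution with its Perron--Frobenius eigenvector makes it row-stochastic. Hence, $F$ vanishes at each such matrix, and so does $\Delta$.

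Fix $a\in T$ and write $\Delta=A-p_{aa}B$, where $A$ and $B\neq0$ do not involve $p_{aa}$. Division with respect to $p_{aa}$ gives $B^kF=Q'\Delta+H$ for some $k\geq0$ and polynomials $Q'$ and $H$, where $H$ does not involve $p_{aa}$. Choose all other entries arbitrarily in $(0,1/|T|)$. The spectral radius is then below $1$ at $p_{aa}=0$ and at least $1$ at $p_{aa}=1$, so it equals $1$ at some $p_{aa}>0$. Thus, $H$ vanishes on an open set, and $H=0$.

The polynomial $\Delta$ is irreducible, since it is the determinant of a generic matrix after an affine change of variables. It does not divide $B$, so it divides $F$. As $F$ and $\Delta$ are unchanged by the substitutions above, so is $Q=F/\Delta$.
\end{proof}

Fix a profile $R$. For a balanced monomial $p^m$ whose $s$-degree is at most $n_s$ for each $s$, consider the following experiment. For each pair $(s,t)$, draw $m_{st}$ owners of $s$ and label them $t$; all draws are uniform and without replacement. The experiment \emph{succeeds} if each drawn agent ranks his label first. In that case, the drawn agents receive their labels, which is a trade, and TTC with random priorities is applied to the residual market.

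Let $\Lambda(p^m)$ be the vector that lists, for each allocation, the probability that the experiment succeeds and yields this allocation. Extend $\Lambda$ linearly. Note that $\Lambda(1)=\lambda(R)$.

\begin{lemma}[Cancellation]\label{lem:cancel}
If $p^m$ is balanced and its $s$-degree is at most $n_s-1$ for each $s$, then $\Lambda(p^m\Delta)=0$.
\end{lemma}

\begin{proof}
Run the experiment for $p^m$ and suppose that it succeeds. Each type $s$ still has an owner. Let $o(s)$ be its remaining owner with the highest priority. Let $\Gamma$ be the directed graph on $T$ with an arc from each $s$ to the first choice of $o(s)$.

For each $\gamma$ in \eqref{eq:det}, we can carry out the experiment for $p^mp^\gamma$ by taking $o(s)$ as the additional draw for each vertex $s$ of $\gamma$ and keeping the priorities of the other agents. Indeed, each $o(s)$ is uniform among the remaining owners of $s$, and the order of the other owners is uniform given $o(s)$. This experiment succeeds exactly if the one for $p^m$ succeeds and $\gamma\subseteq\Gamma$. In that case, $\gamma$ describes cycles that form at the first step of TTC in the residual market, so both experiments yield the same allocation.

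Each vertex of $\Gamma$ has one outgoing arc. Hence, $\Gamma$ has $k\geq1$ cycles, and they are disjoint. Therefore, $\sum_{\gamma\subseteq\Gamma}(-1)^{|\gamma|}=(1-1)^k=0$ in each realization. Taking expectations, allocation by allocation, proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
We use induction on $|N|$; the case of one agent is trivial. Let $\C$ be the clearing structure formed by the sure trades of $f$. Define integers $c(\sigma)$, $\sigma\in\C$, recursively by
\[
c(\emptyset)=1\quad\text{and}\quad\sum_{\sigma\in\C:\,\sigma\subseteq\rho}c(\sigma)=0\quad\text{for each non-empty }\rho\in\C.
\]
For each $x:N\to T$, the union of the members of $\C$ contained in $x$ belongs to $\C$ by \emph{compatibility} and is non-empty by \emph{progress}. Hence,
\begin{equation}\label{eq:mobius}
\sum_{\sigma\in\C:\,\sigma\subseteq x}c(\sigma)=0\quad\text{for each }x:N\to T.
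\end{equation}

\noindent\emph{The polynomial.}
For $\sigma:S\to T$ in $\C$, let $p^\sigma=\prod_{i\in S}p_{e(i)\sigma(i)}$, which is balanced because $\sigma$ is a trade. Let $F=\sum_{\sigma\in\C}c(\sigma)p^\sigma$. Given a row-stochastic matrix $P$, draw each $x(i)$ independently from row $e(i)$. Then $\sigma\subseteq x$ with probability $p^\sigma$, so \eqref{eq:mobius} gives $F(P)=0$. By Lemma~\ref{lem:div}, $F=Q\Delta$, where the monomials of $Q$ are balanced. The $s$-degree of $F$ is at most $n_s$ and that of $\Delta$ is $1$, so that of $Q$ is at most $n_s-1$. By Lemma~\ref{lem:cancel}, $\Lambda(F)=0$.\smallskip

\noindent\emph{The lottery.}
Let $\pi$ be uniform on $\Pi$. For $\sigma:S\to T$ in $\C$, let $E_\sigma$ be the event that $\pi(i)$ ranks $\sigma(i)$ first for each $i\in S$. We claim that, for each non-empty $\sigma\in\C$ and each allocation $\mu$,
\begin{equation}\label{eq:event}
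\Pr[E_\sigma\text{ and }f^\pi(R)=\mu]=\Lambda(p^\sigma)_\mu.
\end{equation}
The agents $\pi(i)$, $i\in S$, with labels $\sigma(i)$, are distributed as the draws in the experiment for $p^\sigma$, and $E_\sigma$ is the event of success. On $E_\sigma$, they receive their labels because $\sigma$ is sure. By \eqref{eq:res}, the other agents, if any, are treated according to $f^\sigma$. Given the restriction of $\pi$ to $S$, they are assigned uniformly, within each type, to the roles in $N^\sigma$. Since $f^\sigma$ has the four properties and fewer agents, the induction hypothesis shows that their lottery is that of TTC with random priorities. This proves \eqref{eq:event}.

Now apply \eqref{eq:mobius} to the first choices at $R\circ\pi$. For each $\pi$, the coefficients $c(\sigma)$ of the events $E_\sigma$ that occur sum to zero. Multiplying by the indicator of $f^\pi(R)=\mu$ and taking expectations, for each $\mu$, gives
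\[
0=\lambda_f(R)+\sum_{\sigma\in\C\setminus\{\emptyset\}}c(\sigma)\Lambda(p^\sigma)=\lambda_f(R)-\lambda(R)+\Lambda(F).
\]
Since $\Lambda(F)=0$, the theorem follows.
\end{proof}

Call a probability distribution over rules \emph{anonymous} if, for each $\pi\in\Pi$, replacing each rule $f$ by $f^\pi$ leaves the induced lottery unchanged at each profile. Call a function $w(R,\mu)$ an \emph{anonymous statistic} if $w(R\circ\pi,\mu\circ\pi)=w(R,\mu)$ for each $\pi\in\Pi$. Examples are the number of agents who move from one given type to another and the number of agents who receive their $k$th choice.

\begin{corollary}[Consequences of the equivalence]\label{cor}
Let $\mathcal F$ be the set of rules that satisfy \textsl{individual rationality}, \textsl{pair-efficiency}, \textsl{group strategy-proofness}, and \textsl{bounded invariance}.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item An allocation is selected at $R$ by some rule in $\mathcal F$ if and only if it is selected at $R$ by TTC with some priorities.
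\item Each anonymous distribution over $\mathcal F$ induces the lottery $\lambda(R)$ at each $R$.
\item If $R$ is drawn from a distribution that is invariant under $\Pi$, and $w$ is an anonymous statistic, then $w(R,f(R))$ has the same distribution for all $f\in\mathcal F$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The allocation $f(R)$ has positive probability under $\lambda_f(R)=\lambda(R)$. Conversely, TTC with any priorities belongs to $\mathcal F$.

(b) Averaging over $\pi$ shows that the induced lottery is a mixture of the lotteries $\lambda_f(R)$, all of which equal $\lambda(R)$.

(c) For each $\pi$, $w(R,f^\pi(R))=w(R\circ\pi,f(R\circ\pi))$, which is distributed as $w(R,f(R))$. Draw $\pi$ uniformly and independently of $R$, and apply Theorem~\ref{thm:equiv}.
\end{proof}

\section{Robustness and conclusion}\label{sec:robust}

Three of the properties in Theorem~\ref{thm:char} are easily seen to be needed. Serial dictatorship violates only \textsl{individual rationality}, and the no-trade rule violates only \textsl{pair-efficiency}. Next, let agents $1,2,3$ own type $a$ and agent $4$ own type $b$. If agent $4$ prefers $a$, let him swap with the lowest-indexed owner of $a$ who prefers $b$, if there is one, except that he swaps with agent $3$ when all three prefer $b$. Otherwise, nobody trades. This rule is \textsl{strategy-proof}, and of the four properties it violates only \textsl{group strategy-proofness}.

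We turn to \textsl{bounded invariance}. Let agents $1,2,3$ own type $a$, agents $4,5$ own type $b$, and agents $6,7$ own type $c$. In the tie-breaking structure $\succ$, each agent ranks himself first and the others by increasing index, except that $7\succ_1 6$. Let $\succ'$ differ from $\succ$ only in that the agents other than $4$ and $5$ rank $5$ above $4$. Define two sets of profiles:
\begin{itemize}[nosep]
\item at the profiles in $\Omega$, agents $1$ and $6$ rank $a$ first, and agent $2$ ranks $c$ first;
\item at the profiles in $\Omega^*$, agents $4$ and $6$ rank $a$ first, agent $7$ ranks $b$ first, agents $2$ and $5$ rank $c$ first, and agent $3$ prefers $b$ to $a$.
\end{itemize}
With $\mu^*=(a,c,b,a,c,a,b)$, let
\[
g(R)=\begin{cases}\varphi^{\succ'}(R)&\text{if }R\in\Omega,\\ \varphi^\succ(R)&\text{otherwise,}\end{cases}
\qquad\text{and}\qquad
\psi(R)=\begin{cases}\mu^*&\text{if }R\in\Omega^*,\\ g(R)&\text{otherwise.}\end{cases}
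\]
We write $(i_1,\ldots,i_k)$ for the TTC cycle in which each agent points to the next one and $i_k$ points to $i_1$.

\begin{theorem}[A seven-agent counterexample]\label{thm:cex}
The rule $\psi$ is \textsl{individually rational}, \textsl{Pareto efficient}, and \textsl{group strategy-proof}. It is not \textsl{boundedly invariant}, hence not a top trading rule, and $\lambda_\psi\neq\lambda$.
\end{theorem}

\begin{proof}
Outside $\Omega^*$, $\psi$ selects TTC outcomes. On $\Omega^*$, agents $2,4,5,6,7$ receive their first choices. Of the two houses left, agent $3$ receives the one he prefers, and agent $1$ receives his own type. Hence, $\psi$ is \textsl{individually rational} and \textsl{Pareto efficient}. We prove \textsl{group strategy-proofness} in the appendix.

Let $R\in\Omega^*$ be a profile at which agents $1,2,3,5$ have the ranking $c,b,a$. At $R$, agents $2$ and $5$ receive $c$. If agent $3$ reports $c,a,b$ instead, then $\varphi^\succ$ applies and forms the cycles $(1,7,4)$ and $(2,6)$, so agents $1$ and $2$ receive $c$. Thus, $\psi$ is not \textsl{boundedly invariant}.

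Next, we compute the probability that agent $5$ receives $c$ at $R$ under random roles. Agents $1,2,3$ have the same preferences, so it only matters whether agents $4,5$ exchange roles and whether agents $6,7$ do. The four cases are equally likely, and none leads to a profile in $\Omega$. Under $\varphi^\succ$, the cycles that assign type $c$, written in terms of roles, are as follows.
\begin{center}
\begin{tabular}{l|cc}
 & $6,7$ keep roles & $6,7$ exchange roles\\ \hline
$4,5$ keep roles & $(1,7,4),\ (2,6)$ & $(1,7),\ (2,6,4)$\\
$4,5$ exchange roles & $(4,6,1,7)$ & $(4,6),\ (1,7)$
\end{tabular}
\end{center}
Agent $5$ receives $c$ exactly in the second row, where he has role $4$. By Theorem~\ref{thm:equiv} applied to $\varphi^\succ$, his probability under $\lambda(R)$ is $1/2$. Only the upper left case lies in $\Omega^*$, and there $\psi$ gives him $c$ as well. His probability under $\lambda_\psi(R)$ is therefore $3/4$.
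\end{proof}

\subsection*{Concluding remarks}

With identical houses, \textsl{individual rationality}, \textsl{Pareto efficiency}, \textsl{group strategy-proofness}, and \textsl{bounded invariance} characterize the top trading rules, and all of these rules coincide with TTC with random priorities once the roles of the owners of each type are drawn by lot. If each type has one owner, there are no roles to permute, and we obtain the uniqueness of TTC, although under stronger hypotheses than those of \citet{Ma}.

Our properties do not force tie-breaking to be fixed, as the counterexample of \citet{Klaus} shows. We also leave two questions open. First, Corollary~\ref{cor}(b) concerns lotteries over deterministic rules, and we do not know whether it extends to a characterization among all random rules. Second, the outcomes of $\psi$ are assembled from top trades even though $\psi$ is not a top trading rule. We do not know whether Corollary~\ref{cor}(a) holds without \textsl{bounded invariance}.

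\section*{Appendix: Group strategy-proofness of $\psi$}

By Lemma~\ref{lem:mon}, it suffices to show that $\psi$ is \textsl{monotonic}. We apply the following lemma twice.

\begin{lemma}[Modifying a monotonic rule]\label{lem:patch}
Let $f$ be \textsl{monotonic}, let $W$ be a set of profiles, and let $f'$ assign an allocation to each profile in $W$. Suppose that
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item if $R\in W$ and $R'$ is a monotonic transformation of $R$ at $f'(R)$, then $R'\in W$ and $f'(R')=f'(R)$;
\item if $R\in W$, $f(R)\neq f'(R)$, and $R$ is a monotonic transformation of $\widetilde R$ at $f(\widetilde R)$, then $\widetilde R\in W$.
\end{enumerate}
Then the rule that equals $f'$ on $W$ and $f$ elsewhere is \textsl{monotonic}.
\end{lemma}

\begin{proof}
For a monotonic transformation that starts in $W$, use (i). If it starts at $\widetilde R\notin W$ and ends at $R$, then $f(R)=f(\widetilde R)$. By (ii), either $R\notin W$ or $f'(R)=f(R)$.
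\end{proof}

In the situation of (ii), let $\mu=f(R)=f(\widetilde R)$. Each $(\widetilde R_i,R_{-i})$ is also a monotonic transformation of $\widetilde R$ at $\mu$, so $\mu(i)$ is the $\widetilde R_i$-best element of the option set $O_i(R)$ under $f$. Hence,
\begin{equation}\label{eq:sandwich}
U(R_i,\mu(i))\subseteq U(\widetilde R_i,\mu(i))\subseteq T\setminus O_i(R).
\end{equation}
In particular, an agent with $O_i(R)=T$ has the same first choice at $R$ and at $\widetilde R$. By \textsl{individual rationality}, an agent's own type is always in his option set.\medskip

\noindent\emph{The rule $g$ is monotonic.}
Take $f=\varphi^\succ$, $f'=\varphi^{\succ'}$, and $W=\Omega$. On $\Omega$, both rules form the cycles $(1)$ and $(2,6)$, so agents $1,2,6$ receive their first choices. Together with the \textsl{monotonicity} of $\varphi^{\succ'}$, this gives (i).

For (ii), let $R\in\Omega$ with $\varphi^\succ(R)\neq\varphi^{\succ'}(R)$. Agent $4$ does not rank $b$ first, since otherwise he leaves at once and the two algorithms coincide. So he ranks $a$ or $c$ first. Under $\varphi^\succ$, the following unilateral changes of first choice succeed.
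\begin{itemize}[nosep]
\item Agent $1$ obtains $b$ through $(1,4)$ or $(1,4,6)$.
\item Agent $1$ obtains $c$. If agent $7$ ranks $c$ first, the cycles are $(7)$ and $(1,6)$. If he ranks $a$ first, the cycle is $(1,7)$. If he ranks $b$ first, it is $(1,7,4)$ or $(1,7,4,6)$.
\item After $(1)$ is removed, agent $2$ obtains $b$ through $(2,4)$ or $(2,4,6)$.
\item After $(1)$ is removed, agent $6$ obtains $b$ through $(6,4)$ or $(6,4,2)$.
\end{itemize}
Thus, $O_i(R)=T$ for $i=1,2,6$, and \eqref{eq:sandwich} gives $\widetilde R\in\Omega$.\medskip

\noindent\emph{The rule $\psi$ is monotonic.}
Take $f=g$, $f'\equiv\mu^*$, and $W=\Omega^*$. A monotonic transformation at $\mu^*$ preserves the first choices of agents $2,4,5,6,7$ and agent $3$'s preference for $b$ over $a$. This gives (i).

For (ii), let $R\in\Omega^*$. If agent $1$ ranks $a$ first, then $R\in\Omega$. The rule $\varphi^{\succ'}$ forms the cycles $(1)$, $(2,6)$, $(5,7)$, and $(3,4)$, so $g(R)=\mu^*$ and there is nothing to check. Otherwise, $g$ agrees with $\varphi^\succ$ at $R$ and after any change of report by an agent other than $1$. Table~\ref{tab} lists cycles that form at $R$ and after the relevant unilateral changes.

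\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
 & agent $1$ ranks $c$ first & agent $1$ ranks $b$ first\\ \hline
at $R$ & $(1,7,4),\ (2,6)$ & $(1,4),\ (2,6),\ (5,7),\ (3)$\\
$2$ ranks $b$ first & $(1,7,4),\ (2,5,6)$ & $(1,4),\ (2,5,6)$\\
$4$ ranks $c$ first & $(4,6,1,7)$ & $(4,6,1)$\\
$5$ ranks $a$ first & $(1,7,4),\ (2,6),\ (5,3)$ & $(1,4),\ (2,6)$, then $(5,3)$ or $(5,3,7)$\\
$6$ ranks $b$ first & $(1,7,4),\ (6,5)$ & $(1,4),\ (6,5)$\\
$7$ ranks $a$ first & $(7,1)$ & $(1,4),\ (2,6)$, then $(7,3)$ or $(7,3,5)$
\end{tabular}
\caption{Cycles of $\varphi^\succ$, in order of removal, at $R\in\Omega^*\setminus\Omega$ and after unilateral changes. In each of the last five rows, the agent obtains his new first choice.}\label{tab}
\end{table}

In both columns, $O_i(R)=T$ for $i=2,4,6,7$, so these agents have the same first choices at $\widetilde R$ as at $R$. Agent $5$'s option set contains $a$ and $b$. If he receives $c$, then \eqref{eq:sandwich} shows that he prefers no type to $c$ at $\widetilde R$. If he does not, it shows that $c$ is the only type he prefers to his allotment at $\widetilde R$. In either case, he ranks $c$ first at $\widetilde R$.

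Finally, agent $3$ does not receive $c$. If he receives $b$, then he prefers $b$ to $a$ at $\widetilde R$ by \textsl{individual rationality}. If he receives $a$, the same follows from the first inclusion in \eqref{eq:sandwich}. Hence, $\widetilde R\in\Omega^*$, and $\psi$ is \textsl{monotonic}.\hfill$\square$

\end{document}
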